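# Predictive complexity for absolute loss function and the distance to on-line random sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive complexity $KA(x)$ for the absolute loss game is defined to within $O(\sqrt n)$, where $n$ is the length of $x$. We ask which property of $x$ it measures. We prove that, with the same accuracy, $n/2-KA(x)$ is the Hamming distance from $x$ to the nearest sequence that is on-line random given the past of $x$. In other words, it is the least number of lies needed to explain $x$ as a running report of fair coin tosses. For an infinite sequence, one explanation serves all prefixes with accuracy $O(\sqrt{n\log n})$. Both orders are exact. As a corollary we obtain a stronger, quantitative form of a theorem of Greenberg, Miller, Shen and Westrick on the distance to Martin-Löf random sequences.

## 1 Introduction

Suppose that binary outcomes are revealed one at a time. Before each outcome $a$ a forecaster names a number $p\in[0,1]$, and then pays the *absolute* loss $|a-p|$. Always naming $\frac12$ costs $n/2$ on $n$ outcomes. Predictive complexity, introduced by Vovk and Watkins [14], describes how much better an algorithm can do on an individual sequence.

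For this game V'yugin [15] constructed a *sub-optimal* measure of predictive complexity, that is, a measure $KA$ such that every other measure $L$ satisfies

$$KA(x)\le L(x)+O(\sqrt n) \tag{1}$$

for $x$ of length $n$. Kalnishkan and Vyugin [10] showed that no measure is optimal to within a constant, and determined which weaker variants exist.

For the logarithmic loss, predictive complexity is Levin's a priori complexity, and the saving over the trivial forecaster is the deficiency of randomness of $x$. We ask what the saving $n/2-KA(x)$ measures for the absolute loss. An answer should not refer to this loss, and should be accurate to $O(\sqrt n)$. The Kolmogorov complexity of $x$ does not supply one. Fortnow and Lutz [6] and Kalnishkan, Vyugin and Vovk [11] found the inequalities between the asymptotic losses per outcome in the two games, and neither loss determines the other.

Our answer uses the on-line randomness of Chernov, Shen, Vereshchagin and Vovk [3]. A reporter watches fair coin tosses $y_1,y_2,\dots$ and announces a bit $x_t$ after the toss $y_t$. He may lie, but he does not know the future tosses. Given only the report $x$, call $y$ a plausible explanation if its bits pass the tests of randomness that see both the earlier tosses and the earlier announcements. Let $D(x)$ be the least number of lies in a plausible explanation. We prove that

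$$KA(x)=\frac n2-D(x)+O(\sqrt n).$$

The best explanations of different prefixes of an infinite sequence need not agree. We prove that one infinite explanation is optimal for all prefixes to within $O(\sqrt{n\log n})$, and that the logarithm is unavoidable.

Distances to random objects have been studied in terms of Kolmogorov complexity, for finite sequences by Buhrman et al. [2]. Greenberg et al. [9] (Theorem 2.1) proved that every infinite sequence of effective dimension $s$ differs from some Martin-Löf random sequence on a set of upper density at most

$$\tfrac12-H^{-1}(s), \tag{2}$$

where $H$ is the binary entropy. Goh et al. [8] showed that for a given $s$ the distance takes every value from $H^{-1}(1-s)$ to (2). Our results give an equality for each individual sequence. They also yield (2) at every length, with an explicit error term.

There are related results that do not involve computability. Cover [4] showed that a function on $\{0,1\}^n$ with mean $n/2$ that is 1-Lipschitz in the Hamming metric is the loss of a strategy. Our $D(x)$ is the distance to a set that itself depends on $x$, so this argument does not apply to it. Correcting a process symbol by symbol goes back to Marton [12]. The logarithmic potential in Lemma 5 is adapted from the analysis of on-line tampering by Etesami, Mahloujifar and Mahmoody [5]. Other borrowed ideas are credited where they are used.

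## 2 Measures of predictive complexity and on-line tests

Let $\Xi$ be the set of finite binary sequences, $\Lambda$ the empty sequence, $l(x)$ the length of $x$, and $x^t$ its prefix of length $t$. We write $d(x,y)$ for the Hamming distance, $K$ for prefix complexity, and $\log$ for the binary logarithm.

A *measure of predictive complexity* for the absolute loss is a function $L:\Xi\to[0,\infty]$ such that

- (i) $L(\Lambda)=0$, and for each $x$ some $p\in[0,1]$ satisfies $L(xa)\ge L(x)+|a-p|$ for $a=0,1$;
- (ii) $L$ is semicomputable from above.

By [15] (Theorem 2) some measure $KA$ satisfies (1) for every measure $L$, with a constant depending on $L$. We fix any such $KA$ and put

$$A(x)=\frac{l(x)}2-KA(x).$$

Then $-O(\sqrt{l(x)})\le A(x)\le l(x)/2$.

An *on-line supermartingale* is a nonnegative function $T(x,y)$ on pairs of sequences of equal length such that

$$\frac12\sum_{e=0,1}\ \max_{a=0,1}T(xa,ye)\le T(x,y). \tag{3}$$

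It is the capital of a gambler who bets on the next bit of $y$ knowing the past of both sequences. A *test* is an on-line supermartingale that is semicomputable from below and has $T(\Lambda,\Lambda)\le1$. This is the setting of [3] for the sequence $y_1x_1y_2x_2\ldots$

There is a uniformly semicomputable sequence of tests $M(x,y\mid k)$, $k\ge0$, such that every uniformly semicomputable sequence of tests $T_k$ satisfies

$$T_k(x,y)\le c\,M(x,y\mid k) \tag{4}$$

with $c$ independent of $k,x,y$. The standard construction is recalled in Section 4.1. Put $M(x,y)=M(x,y\mid0)$.

An infinite sequence $\xi$ is *on-line random for* $\omega$ if $\sup_nM(\omega^n,\xi^n)<\infty$. Such a $\xi$ is Martin-Löf random, since a test may ignore its first argument. A Martin-Löf random sequence is on-line random for itself, since $M(x,x)$ is an ordinary supermartingale.

For $x,y$ of length $n\ge1$ define

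$$\delta(x,y)=\max_{t\le n}\log M(x^t,y^t\mid\lceil\log n\rceil),\qquad D(x)=\min\{d(x,y):\delta(x,y)\le1\}.$$

The minimum is over a nonempty set, because by (3) the bits of $y$ can be chosen so that the test never increases.

## 3 Main results

**Theorem 1** *For all $x$ of length $n\ge1$,*

$$KA(x)=\frac n2-D(x)+O(\sqrt n). \tag{5}$$

*No measure of predictive complexity satisfies (5) with $o(\sqrt n)$ in place of $O(\sqrt n)$.*

We prove this in Section 4.2. The proof allows any constant $\ge1$ as the bound on $\delta$.

Ordinary randomness cannot replace on-line randomness here. Cut a Martin-Löf random sequence into triples and replace all bits of each triple by their majority. The resulting $\omega$ differs from a random sequence in $n/4+o(n)$ of its first $n$ places. But two bits of each triple can be predicted exactly, so $A(\omega^n)\ge n/3-O(\sqrt n)$. The cheaper explanation requires a reporter who looks ahead.

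We turn to infinite sequences.

**Theorem 2** *Let $\omega$ be an infinite binary sequence.*

*(a) Every $\xi$ that is on-line random for $\omega$ satisfies, for $n\ge4$,*

$$d(\omega^n,\xi^n)\ge\frac n2-KA(\omega^n)-O(\sqrt{n\log\log n}).$$

*(b) There is a $\xi$ such that $M(\omega^n,\xi^n)\le2$ for all $n$ and, for $n\ge2$,*

$$d(\omega^n,\xi^n)\le\frac n2-KA(\omega^n)+O(\sqrt{n\log n}).$$

*The constant in (b) does not depend on $\omega$.*

Neither error term can be decreased.

**Theorem 3** *(a) For almost every $\omega$ with respect to the uniform measure, $\xi=\omega$ is on-line random for $\omega$ and*

$$\limsup_{n\to\infty}\frac{A(\omega^n)-d(\omega^n,\xi^n)}{\sqrt{n\ln\ln n}}\ge\frac1{\sqrt2}.$$

*(b) There is an $\omega$ such that every $\xi$ that is on-line random for $\omega$ satisfies*

$$\limsup_{n\to\infty}\frac{d(\omega^n,\xi^n)-A(\omega^n)}{\sqrt{n\ln n}}\ge\frac14 .$$

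These theorems are proved in Sections 4.3 and 4.4. Part (a) of Theorem 3 is the reason why the test in the definition of $D$ is given the order of magnitude of $n$. The reason for part (b) is that a nearly optimal explanation of $x$ reveals the approximate value of $KA(x)$. A test can use this information later, at a time when a forecaster who sees only $\omega$ cannot.

Let $H^{-1}$ be the inverse of $H$ on $[0,\frac12]$, with $H^{-1}(s)=\frac12$ for $s\ge1$.

**Corollary 1** *For every $\omega$ there is a Martin-Löf random $\xi$ such that for all $n\ge2$*

$$d(\omega^n,\xi^n)\le\frac n2-KA(\omega^n)+O(\sqrt{n\log n})\le\frac n2-nH^{-1}\!\left(\frac{K(\omega^n)}n\right)+O(\sqrt{n\log n}).$$

Dividing by $n$ and taking the upper limit gives (2). We do not know whether the first error term can be decreased when $\xi$ is only required to be Martin-Löf random.

## 4 Proofs

### 4.1 Gain processes

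A *gain process* is a function $G:\Xi\to[-\infty,\infty)$ such that for each $x$ there is a $b\in[-\frac12,\frac12]$ with

$$G(xa)\le G(x)+(2a-1)b,\qquad a=0,1. \tag{6}$$

An equivalent condition is

$$G(x)\ge\max\left\{\frac{G(x0)+G(x1)}2,\ G(x0)-\frac12,\ G(x1)-\frac12\right\}. \tag{7}$$

We call $G$ *admissible* if it is semicomputable from below and $G(\Lambda)\le0$. The substitution $p=\frac12+b$ shows that $A$ is admissible. Conversely, if $G$ is admissible, then $l(x)/2-G(x)$, with its value at $\Lambda$ reset to 0, is a measure of predictive complexity. So by (1),

$$G(x)\le A(x)+O(\sqrt{l(x)}). \tag{8}$$

If a function $f$ equals $-\infty$ outside a finite set, there is a least gain process $\hat f\ge f$. It is found by backward induction: $\hat f(x)$ is the maximum of $f(x)$ and the right side of (7) for $\hat f$.

**Lemma 1** *There is a uniformly semicomputable sequence $G_i$ of admissible gain processes with the following property. If the program $i$ enumerates an admissible gain process $G$ from below, then $G_i=G$.*

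*Proof.* Let $f^t$ be the lower approximation produced by the program $i$ in $t$ steps, with $f^0=-\infty$. Let $G_i$ be the supremum of those $\hat f^t$ for which $\hat f^t(\Lambda)\le0$. They increase with $t$ and are bounded by $l(x)/2$, so $G_i$ satisfies (7). If the $f^t$ converge to an admissible $G$, then $f^t\le\hat f^t\le G$. □

The same construction, with (3) in place of (7) and with $k$ as an input of the program, gives tests $T_{i,k}$. Then $M(\cdot\mid k)=\sum_{i\ge1}2^{-i}T_{i,k}$ satisfies (4).

The next lemma is the usual bound for exponential weights.

**Lemma 2** *Let $F_i$ be gain processes with $F_i(\Lambda)\le0$, let $w_i\ge0$ with $\sum w_i\le1$, and let $\eta>0$. Then*

$$\frac1\eta\ln\sum_iw_ie^{\eta F_i(x)}-\frac{\eta\,l(x)}8$$

*is a gain process, and it is nonpositive at $\Lambda$.*

*Proof.* If the sum vanishes at $x$, it vanishes at $x0$ and $x1$. Otherwise let $q_i$ be probabilities proportional to $w_ie^{\eta F_i(x)}$. Let $b_i$ satisfy (6) for $F_i$, and put $b=\sum q_ib_i$. Hoeffding's lemma gives $\sum q_ie^{\pm\eta b_i}\le e^{\pm\eta b+\eta^2/8}$, which implies (6). □

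**Lemma 3** *For every uniformly semicomputable sequence $F_k$, $k\ge0$, of admissible gain processes there is a $c$ such that*

$$F_k(x)\le A(x)+c\,2^{k/2}\quad\text{whenever } l(x)\le2^k.$$

*Proof.* We use the variable learning rate of [15], with weights that also vary. For $n\ge1$ put

$$\Phi_n(x)=\sqrt n\,\ln\sum_{k:\,2^k\ge n}\frac n{2^{k+1}}\,e^{F_k(x)/\sqrt n}.$$

The weights sum to at most 1. Jensen's inequality $(\sum p_ks_k)^r\le\sum p_ks_k^r$, with $r=\sqrt{(n+1)/n}$, gives

$$\Phi_{n+1}(x)\le\sqrt n\,\ln\sum_{k:\,2^k\ge n+1}\frac{n+1}{2^{k+1}}\,e^{F_k(x)/\sqrt n}\le\Phi_n(x)+\frac1{\sqrt n}.$$

Together with Lemma 2, this shows that for each $x$ some $b\in[-\frac12,\frac12]$ satisfies

$$\Phi_{n+1}(xa)\le\Phi_n(x)+(2a-1)b+\frac9{8\sqrt n},\qquad a=0,1.$$

Put $G(\Lambda)=0$, and $G(x)=\Phi_n(x)-3\sqrt n$ for $l(x)=n\ge1$. Since $3(\sqrt{n+1}-\sqrt n)\ge9/(8\sqrt n)$ and $G(0),G(1)<0$, this is an admissible gain process. For $1\le n\le2^k$,

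$$G(x)\ge F_k(x)-\sqrt n\,\ln\frac{2^{k+1}}n-3\sqrt n\ge F_k(x)-O(2^{k/2}),$$

because $\sqrt t\,\ln(2/t)$ is bounded on $(0,1]$. Now apply (8). □

### 4.2 Proof of Theorem 1

We show that a gain process yields a test, and that a test yields a gain process.

**Lemma 4** *If $G$ is a gain process and $\eta>0$, then*

$$\exp\left(\eta\,(G(x)-d(x,y))-\eta^2l(x)/8\right)$$

*is an on-line supermartingale.*

*Proof.* For $|b|\le\frac12$ and bits $a,e$ we have $(2a-1)b-|a-e|\le(2e-1)b$. So (3) follows from (6) and $\cosh(\eta b)\le\exp(\eta^2/8)$. □

For a test $T$ and a rational $\theta>0$ put

$$Q(x,y)=\begin{cases}\theta-T(x,y)&\text{if }T(x^t,y^t)\le\theta\text{ for all }t\le l(x),\\0&\text{otherwise.}\end{cases}$$

This function is semicomputable from above, and $0\le Q\le\theta$.

**Lemma 5** *Let $\eta>0$ and $u\in\Xi$. Let $Y$ be a set of sequences of length $l(u)$ such that $Q(u,y)>0$ for some $y\in Y$. Then*

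$$F(z)=\min_{y\in Y,\ l(w)=l(z)}\left\{d(uz,yw)-\frac1\eta\ln Q(uz,yw)\right\}-\frac{\eta\,l(z)}8$$

*is a gain process with finite values. For computable $\eta$ it is semicomputable from below, uniformly in $T,\theta,\eta,u,Y$.*

*Proof.* Semicomputability is clear. Write $F(z)=-\frac1\eta\ln W(z)-\eta\,l(z)/8$, where

$$W(z)=\max_{y,w}\ \exp(-\eta\,d(uz,yw))\,Q(uz,yw).$$

We have $W(\Lambda)>0$. Suppose that $W(z)>0$. Put $x=uz$, and let the maximum be attained at $v=yw$. Define

$$r_e=\frac{\min_aQ(xa,ve)}{Q(x,v)},\qquad e=0,1.$$

Since $Q(x,v)>0$, we have $Q(xa,ve)\ge\theta-T(xa,ve)$. So $r_0+r_1\ge2$ by (3).

When $z$ is extended by $a$, we may extend $v$ either by $a$ or, at the cost of one lie, by $1-a$. Hence $W(za)\ge\rho_aW(z)$, where

$$\rho_a=\max\{r_a,\ \exp(-\eta)\,r_{1-a}\}.$$

These numbers satisfy $\rho_0+\rho_1\ge2$ and $\rho_a\ge\exp(-\eta)\rho_{1-a}$. So both are positive, and

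$$\rho_a=\rho\exp(-(2a-1)\eta b)$$

for some $\rho>0$ and $|b|\le\frac12$. From $\rho\cosh(\eta b)\ge1$ we get $\rho\ge\exp(-\eta^2/8)$. Therefore $W(za)>0$ and $F(za)\le F(z)+(2a-1)b$. □

Let $l(x)=n$, $k=\lceil\log n\rceil$ and $\eta=2^{-k/2}$. Lemma 4 with $G=A$ gives a uniformly semicomputable sequence of tests indexed by $k$. By (4), if $\delta(x,y)\le1$, then

$$\eta\,(A(x)-d(x,y))-\eta^2n/8\le O(1).$$

Thus $A(x)\le D(x)+O(\sqrt n)$.

For the converse apply Lemma 5 with $T=M(\cdot\mid k)$, $\theta=2$, $u=\Lambda$, $Y=\{\Lambda\}$ and the same $\eta$. The resulting processes $F_k$ are admissible, since $Q(\Lambda,\Lambda)\ge1$. A sequence $y$ attaining the minimum in $F_k(x)$ has $0<Q(x,y)\le2$. So $\delta(x,y)\le1$, and by Lemma 3

$$d(x,y)\le F_k(x)+\frac{\ln2}\eta+\frac{\eta n}8\le A(x)+O(\sqrt n).$$

This proves (5).

Let $s(x)$ be the number of ones in $x$. The gain process $s(x)-l(x)/2$ is admissible, so (8) and (5) give

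$$D(x)\ge\max\{0,\ s(x)-n/2-O(\sqrt n)\}.$$

By the central limit theorem, the mean of $D$ over $\{0,1\}^n$ is at least $\epsilon\sqrt n$ for some $\epsilon>0$ and all large $n$. By (i), the mean of any measure $L$ is at least $n/2$. Hence $L(x)-n/2+D(x)\ge\epsilon\sqrt n$ for some $x$ of each large length $n$. □

### 4.3 Proof of Theorem 2

For part (a), let $T_k$ be the test of Lemma 4 with $G=A$ and $\eta=\sqrt{2^{-k}\ln(k+2)}$. The sum $\sum_{k\ge0}(k+2)^{-2}T_k$ is a test, so it is bounded along $(\omega,\xi)$. For $k=\lceil\log n\rceil$ this gives

$$A(\omega^n)-d(\omega^n,\xi^n)\le\frac{2\ln(k+2)+O(1)}\eta+\frac{\eta n}8=O(\sqrt{n\log\log n}).$$

For part (b) we follow the plan of [9]: we prescribe bounds on the distance at the lengths $2^k$, allow the whole explanation to be revised at each step, and finish by compactness. To obtain the stated accuracy we must show that the first $k$ bounds carry only $O(k)$ bits of information. All constants in the rest of this section are independent of $\omega$.

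For $k\ge1$ put $\Delta_k=\sqrt{k2^k}$ and $\eta_k=\sqrt{k2^{-k}}$. Then

$$1/\eta_k=\Delta_k/k,\qquad\eta_k2^k=\Delta_k,\qquad\sqrt2\,\Delta_k\le\Delta_{k+1}\le2\Delta_k.$$

With $G_i$ from Lemma 1, define the conditional gain

$$B_k(z\mid u)=\frac1{\eta_k}\ln\sum_i2^{-K(i\mid u)}e^{\eta_kG_i(z)}-\frac{\eta_k\,l(z)}8 .$$

By Lemma 2 it is an admissible gain process in $z$, and it is semicomputable uniformly in $k$ and $u$. Keeping one term of the sum, we get

$$G_i(z)\le B_k(z\mid u)+\left(1+\frac{K(i\mid u)}k\right)\Delta_k\quad\text{for }l(z)\le2^k. \tag{9}$$

The next lemma is an analogue of the Kolmogorov–Levin formula for the complexity of a pair.

**Lemma 6** *There is an integer $c_1$ such that, whenever $l(uz)\le2^k$,*

$$|A(uz)-A(u)-B_k(z\mid u)|\le c_1\Delta_k.$$

*Proof.* The gain process $z\mapsto A(uz)-\lceil A(u)\rceil$ is admissible. A program $i$ for it is computable from $u$ and an integer of absolute value $O(2^k)$. So $K(i\mid u)=O(k)$, and (9) gives $A(uz)\le A(u)+B_k(z\mid u)+O(\Delta_k)$.

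For the other inequality fix $m\le2^k$. Put $G(x)=A(x)$ for $l(x)\le m$, and

$$G(uz)=A(u)+B_k(z\mid u)\quad\text{for } l(u)=m,\ z\ne\Lambda.$$

Since $B_k(\Lambda\mid u)\le0$, this is an admissible gain process, and $G(uz)\ge A(u)+B_k(z\mid u)$ holds for $z=\Lambda$ too. It has a program of complexity $O(k)$. By (9), $G(x)\le B_k(x\mid\Lambda)+O(\Delta_k)$ for $l(x)\le2^k$. By Lemma 3, $B_k(x\mid\Lambda)\le A(x)+O(2^{k/2})$ for these $x$. □

Write $u_k=\omega^{2^k}$, $u_{k+1}=u_kz_k$ and $a_k=\lfloor A(u_k)/\Delta_k\rfloor$.

**Lemma 7** $K(a_1,\dots,a_k\mid u_k)=O(k)$.

*Proof.* The number $a_k$ takes $O(k)$ bits. So it suffices to recover $a_j$ from $u_{j+1}$, $a_{j+1}$ and a fixed number of further bits. By Lemma 6,

$$(a_{j+1}-c_1)\Delta_{j+1}\le A(u_j)+B_{j+1}(z_j\mid u_j)\le(a_{j+1}+c_1+1)\Delta_{j+1}.$$

Enumerate both summands from below until we find rational lower bounds $\alpha,\beta$ for them with $\alpha+\beta>(a_{j+1}-c_1-1)\Delta_{j+1}$. Then

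$$0\le A(u_j)-\alpha\le(2c_1+2)\Delta_{j+1}.$$

Hence $0\le a_j-\lfloor\alpha/\Delta_j\rfloor\le4c_1+5$, and it remains to specify this difference. □

For a positive integer $C$, let $Y_k$ be the set of all $y$ of length $2^k$ such that

$$d(u_j,y^{2^j})\le(a_j+C)\Delta_j,\qquad j=1,\dots,k.$$

Put $\theta_k=2-1/k$. Slowly increasing bounds on a supermartingale were used in a similar way by Merkle and Mihailović [13].

**Lemma 8** *If $C$ is large enough, then for each $k\ge1$ some $y\in Y_k$ satisfies $M(\omega^t,y^t)\le\theta_k$ for all $t\le2^k$.*

*Proof.* For $k=1$ choose two bits so that $M$ does not increase. The result lies in $Y_1$ if $C$ is large.

Assume the statement for $k$. Apply Lemma 5 with $T=M$, $\theta=\theta_{k+1}$, $\eta=\eta_{k+1}$, $u=u_k$ and $Y=Y_k$. The sequence given by the inductive hypothesis has $Q(u_k,y)\ge1/(k(k+1))$. Since $\ln(k(k+1))\le k+1$, we get $F(\Lambda)\le R$, where

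$$R=(a_k+C)\Delta_k+\Delta_{k+1}.$$

Thus $F-R$ is admissible. A program $i$ for it is computable from $u_k$, $a_1,\dots,a_k$ and $C$. By Lemma 7,

$$K(i\mid u_k)\le c_2(k+1)(1+\log C),$$

where $c_2$ does not depend on $C$ or $k$.

Let $v$ be the sequence $yw$ attaining the minimum in $F(z_k)$. Then $0<Q(u_{k+1},v)\le2$. So $M(\omega^t,v^t)\le\theta_{k+1}$ for all $t\le2^{k+1}$, and $d(u_{k+1},v)\le F(z_k)+\Delta_{k+1}$. By (9) and then Lemma 6,

$$\begin{aligned}d(u_{k+1},v)&\le A(u_k)+C\Delta_k+B_{k+1}(z_k\mid u_k)+\bigl(3+c_2(1+\log C)\bigr)\Delta_{k+1}\\&\le\Bigl(a_{k+1}+\frac C{\sqrt2}+c_1+4+c_2(1+\log C)\Bigr)\Delta_{k+1}.\end{aligned}$$

For large $C$, chosen independently of $k$ and $\omega$, this is at most $(a_{k+1}+C)\Delta_{k+1}$. The first half of $v$ lies in $Y_k$, so $v\in Y_{k+1}$. □

By compactness, a subsequence of the sequences of Lemma 8 converges to an infinite sequence $\xi$. It satisfies $M(\omega^t,\xi^t)\le2$ for all $t$, and

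$$d(u_k,\xi^{2^k})\le A(u_k)+C\Delta_k\quad\text{for all }k\ge1. \tag{10}$$

It remains to treat the other lengths. For $1\le m\le2^k$ let $T_{k,m}$ equal 1 on pairs of length at most $m$. For $l(u)=l(v)=m$ and $z\ne\Lambda$ let

$$T_{k,m}(uz,vw)=\exp\left(\eta_k(B_k(z\mid u)-d(z,w))-\eta_k^2\,l(z)/8\right).$$

By Lemma 4 these are tests, and so is $\sum_{k\ge1}\sum_m4^{-k}T_{k,m}$. By (4) this sum is bounded along $(\omega,\xi)$ by a constant independent of $\omega$.

Given $n\ge2$, put $k=\lceil\log n\rceil$ and write $u_k=\omega^nz$, $\xi^{2^k}=\xi^nw$. The bound on $T_{k,n}$ gives $d(z,w)\ge B_k(z\mid\omega^n)-O(\Delta_k)$. Subtracting this from (10) and using Lemma 6, we obtain

$$d(\omega^n,\xi^n)\le A(u_k)-B_k(z\mid\omega^n)+O(\Delta_k)\le A(\omega^n)+O(\sqrt{n\log n}).\qquad\square$$

### 4.4 Proof of Theorem 3

Almost every $\omega$ is Martin-Löf random, and hence on-line random for itself. Part (a) follows from $A(\omega^n)\ge s(\omega^n)-n/2-O(\sqrt n)$ and the law of the iterated logarithm.

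For part (b), associate with each large integer $k$ the parameters

$$m=8^k,\qquad h=4^k,\qquad J=2^{k-2},\qquad N=m^2,\qquad\tau=\left\lfloor\tfrac14\sqrt{N\ln N}\right\rfloor.$$

Thus $h=m^{2/3}$, $Jh=m/4$ and $J=N^{1/6}/4$.

For a fixed $z\in\{0,1\}^N$ and a uniformly random $\alpha\in\{0,1\}^N$, the Berry–Esseen theorem shows that the event $d(z,\alpha)\le N/2-\tau$ has probability $p=N^{-1/8+o(1)}$. So $(1-p)^J\to0$. By averaging, for all large $k$ there are $\alpha_1,\dots,\alpha_J$ such that the sets

$$E_j=\{z:d(z,\alpha_j)\le N/2-\tau\}$$

cover more than half of $\{0,1\}^N$. We take the first such tuple, which is computable from $k$.

The next lemma adapts the game proof, due to Bauwens and Shen [1], of Gács's theorem [7] on the complexity of complexity.

**Lemma 9** *There is a $c$ with the following property. For every large $k$ and every $u$ of length $k$, there are an extension $x$ of $u$ of length $m$, an index $j\in\{1,\dots,J\}$ and a $z\in E_j$ such that*

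$$jh-c\sqrt m\le A(x)\le jh,\qquad A(xz)\le2m. \tag{11}$$

*Proof.* For each $u$ we run a procedure whose states are pairs $(x,j)$, where $x$ is an extension of $u$ of length $m$. It starts with the lexicographically first $x$ and $j=1$. It enumerates $A$ from below and makes the following moves, giving priority to the first.

1. If it finds that $A(x)>jh$, it passes to the next $x$ and sets $j=1$.
2. If it finds that $A(xz)>2m$ for all $z\in E_j$, it increases $j$ by 1.

The procedure never runs out of sequences $x$. Otherwise $A(x)>h$ for all of them, whereas by (7) their mean is at most $A(u)\le k/2<h$.

Nor does it run out of indices. Otherwise, for some $x$, we would have $A(xz)>2m>A(x)+m$ for more than half of all $z\in\{0,1\}^N$. But Lemma 4, taken with equal arguments and $\eta=4/m$, shows that the mean of $\exp(4(A(xz)-A(x))/m)$ is at most $e^2$. So the fraction of such $z$ is at most $e^{-2}$.

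Hence the procedure eventually stays in one state $(x_u,j_u)$. There $A(x_u)\le j_uh$, and $A(x_uz)\le2m$ for some $z\in E_{j_u}$. It remains to bound $A(x_u)$ from below.

For $x$ of length $m$, let $f_k(x)$ be the largest $jh$ such that the procedure for $u=x^k$ visits $(x,j)$. Put $f_k=-\infty$ at unvisited sequences and at all other lengths. The functions $f_k$, and hence the $\hat f_k$, are uniformly semicomputable from below. By the first rule, $f_k(x)\le A(x)$ unless $x$ is one of the $x_u$.

Consider the strategy that predicts $\frac12$ for $k$ steps, then, having read $u$, predicts the remaining bits of $x_u$, and then predicts $\frac12$ again. It need not be computable. Its saving over the constant prediction $\frac12$ is a gain process $S$ with $S(\Lambda)=0$ and

$$S(x_u)=(m-k)/2\ge Jh\ge f_k(x_u).$$

Thus $f_k\le\max(A,S)$. Mix $A$ and $S$ by Lemma 2, with equal weights and $\eta=1/\sqrt m$. On sequences of length $m$ the mixture is at least $\max(A,S)-\sqrt m$. So the mixture plus $\sqrt m$ is a gain process above $f_k$, and minimality gives $\hat f_k(\Lambda)\le\sqrt m$.

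The processes $\hat f_k-\sqrt m$ are therefore admissible. Apply Lemma 3 with $F_{3k}=\hat f_k-\sqrt m$ for large $k$, and with the zero process at the other indices. It gives $A(x_u)\ge j_uh-c\sqrt m$. □

We construct $\omega$ in stages. Given the prefix built so far, choose a large $k$ exceeding its length, pad the prefix to a sequence $u$ of length $k$, and extend $u$ to the sequence $xz$ of Lemma 9.

For each large $k$ define a test $T_k$ as follows. It equals 1 on pairs of length at most $m$, and 0 on pairs of length greater than $m+N$. For $l(x)=l(y)=m$ and $0<l(z)=l(w)=t\le N$ put

$$T_k(xz,yw)=\exp\left(\frac{t/2-d(w,\alpha_i^t)}m-\frac t{8m^2}\right),$$

where $i$ is the element of $\{1,\dots,J\}$ nearest to $d(x,y)/h$, the smaller one in case of a tie. Condition (3) holds because $\cosh(1/(2m))\le\exp(1/(8m^2))$.

Let $\xi$ be on-line random for $\omega$. The test $\sum_kk^{-2}T_k$ is bounded along $(\omega,\xi)$. Consider a late stage of the construction, with its $k,x,j,z$. Put $n=m+N$ and write $\xi^n=yw$ with $l(y)=m$. There are two cases.

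If $d(x,y)\ge jh+h/3$, then by (11)

$$d(\omega^m,\xi^m)-A(\omega^m)\ge m^{2/3}/3\ge\sqrt{m\ln m}.$$

Otherwise (11) and Theorem 2(a) give $|d(x,y)-jh|<h/3$, so the test $T_k$ selects $i=j$. Its bound yields

$$N/2-d(w,\alpha_j)\le m(2\ln k+O(1))=o(\tau),$$

since $\tau$ has order $m\sqrt k$. As $z\in E_j$, the triangle inequality gives $d(z,w)\ge\tau-o(\tau)$. By (11),

$$d(\omega^n,\xi^n)-A(\omega^n)\ge\tau-o(\tau)-2m=\left(\tfrac14-o(1)\right)\sqrt{n\ln n}.$$

One of the two cases occurs at every late stage, which proves (b). □

### 4.5 Proof of Corollary 1

The first inequality is Theorem 2(b). The second is the entropy bound of [6] with an explicit error term.

Let $l(x)=n$ and $r=\lfloor KA(x)\rfloor+1$. We show that $nH^{-1}(K(x)/n)\le r+O(\sqrt{n\log n})$. This is clear if $r\ge n/2$. Otherwise put $\beta=r/(n-r)<1$. Since $\beta^p+\beta^{1-p}\le1+\beta$ for $p\in[0,1]$, condition (i) gives

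$$\sum_{l(v)=n}\beta^{KA(v)}\le(1+\beta)^n.$$

So at most $\beta^{-r}(1+\beta)^n=2^{nH(r/n)}$ sequences $v$ of length $n$ have $KA(v)<r$. They can be enumerated given $n$ and $r$, and therefore $K(x)\le nH(r/n)+O(\log n)$. Finally, $H(q)-H(p)\ge(q-p)^2$ for $0\le p\le q\le\frac12$, so $H^{-1}(s+\epsilon)\le H^{-1}(s)+\sqrt\epsilon$. The required bound follows. □
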